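# On the Order of Convergence of the Cutting-Plane Method for Convex Programming and Tchebycheff Approximation

Claude

*Autonomous unpublished manuscript*

**§ 1. Introduction.** The cutting-plane method minimizes a convex function on a convex subset of $E_n$ by solving a sequence of linear programs, each of which contributes new support planes to the next. CHENEY and GOLDSTEIN [1, § 22] proved that the values of these programs tend to the minimum and that the cluster points of the iterates are solutions; see also KELLEY [2]. They regarded the procedure as a form of Newton's method, but gave no rate. It is shown here that, under a natural hypothesis, it converges as Newton's method does.

Under the hypotheses of [1] alone, § 7 bounds the number of inaccurate iterates by a weighted count of the steps of a scalar Newton-type recursion. This contains the theorem of [1]. The remaining results assume that each new plane is chosen by exact maximization. Their rates concern the best iterate so far and the lower bound furnished by the linear program.

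(a) If the solution is strongly unique, convergence is superlinear. No smoothness, Haar condition, or rule for breaking ties is needed (§ 10).

(b) If moreover the scalar recursion has order $\sigma>1$, as it does for some $\sigma$ whenever the data are semialgebraic, then the method has order at least $\sigma^{1/\chi}$. Here $\chi$ is an integer determined by the active gradients. For every set of active gradients this is the exact worst-case order when ties may be broken freely (§ 11). For $n\ge3$ and condition number $\kappa\ge4$, the largest possible $\chi$ lies between $(\kappa/4)^{(n-2)/2}$ and $(C\kappa)^{(n-2)/2}$ (§ 5).

(c) For a maximum of $n+1$ convex $C^2$ functions with a strongly unique minimizer, the order is at least $2^{1/(n+1)}$. No deterministic method which sees only the value and gradient of one active function at each point can guarantee a higher order (§ 12).

(d) Without strong uniqueness, convergence is still linear for analytic and for semidefinite programs having a unique, strictly complementary solution (§ 13).

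The standard general estimate is $O(\varepsilon^{-n})$ steps for accuracy $\varepsilon$; see LAN [3]. An example of NEMIROVSKI [4, Ch. XV] shows that a power of $1/\varepsilon$ can be necessary. OUSTRY and CERULLI [5] obtain an error $O(1/m)$ for strongly convex objectives. Linear rates under smoothness and curvature hypotheses are due to WOLFE [6] and, for a multiple exchange, to FLINTH, DE GOURNAY and WEISS [7].

Closest to the present work are two superlinear results. POWELL [8, Ch. 9] treats the one-point exchange algorithm for smooth Haar approximation on an interval with nondegenerate extrema; the upper estimate in (c) is of his type. CHARISOPOULOS and DAVIS [9] construct a different method for sharp semismooth functions, which need not be convex. It uses the optimal value, and they ask for a variant which does not. For convex problems with a single solution, (a) shows that the classical method, once started, is such a method. GEBKEN and ULBRICH [10] obtain superlinear rates with trust regions and higher-order models, and ZHANG and SRA [11] obtain linear rates for level methods on piecewise smooth functions.

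**§ 2. Nomenclature.** Throughout, $n\ge2$. We write $[u,v]$ for the inner product, $|u|$ for the Euclidean norm, $H$ for the convex hull and $\#$ for cardinality. A *plane* is an affine function on $E_n$.

A *problem* consists of two families of planes, $\Omega$ and $\Lambda$, whose suprema $F$ and $G$ are nowhere $+\infty$. The family $\Lambda$ may be empty. We seek the minimum $p$ of $F$ on $K=\{G\le0\}$. As in [1], we assume that $K$ is non-empty, and that finite families $\Omega^0\subset\Omega$ and $\Lambda^0\subset\Lambda$ are given, with $\Omega^0\ne\emptyset$, whose gradients together have $0$ in the interior of their convex hull. Unlike [1], we do not require $\Omega$ and $\Lambda$ to be bounded.

The *residual* of the problem is
$$\Phi(x)=\max\{F(x)-p,\ G(x)\}.$$
It is convex and non-negative, and its zeros are the solutions. By the assumption on $\Omega^0$ and $\Lambda^0$, solutions exist and the sets $S_t=\{\Phi\le t\}$ are compact. Fix a solution $x^*$. Except in § 12, *coordinates are chosen so that $x^*=0$*. The solution is *strongly unique* if $\Phi(x)\ge\mu|x-x^*|$ for some $\mu>0$ and all $x$.

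For $t>0$ define
$$D(t)=\frac1t\max_{u\in S_t}\Phi(\pm2u),\qquad \omega(t)=\max_{u\in S_t}\{\Phi(2u)-2\Phi(u)\},\qquad T(t)=\min\{\omega(t),\,t/2\},$$
where the first maximum extends over both signs. Put $T(0)=0$. The number $\Phi(2u)-2\Phi(u)$ lies between the errors committed at the solution by support planes at $u$ and at $2u$. Thus $\omega$ measures the error of a Newton step along the worst ray.

Let $\mathcal L$ consist of the planes $a-p$ $(a\in\Omega)$ and those of $\Lambda$, so that $\Phi=\sup\mathcal L$. The set $\Gamma$ of *active gradients* consists of all limits of $\nabla\ell_k$, where $\ell_k\in\mathcal L$ and $\ell_k(0)\to0$.

**§ 3. Lemmas.** *A.* If $W\subset E_n$ is a convex body symmetric about $0$, then after a linear change of coordinates $W$ contains the unit ball and lies in the ball of radius $\sqrt n$. This is the theorem of JOHN [12].

*B.* The functions $\omega$, $T$ and $tD(t)$ are non-decreasing, $D(t)\ge2$, and $0\le\omega(t)\le tD(t)$. The maximum defining $\omega(t)$ is attained at a point where $\Phi=t$. If $\Phi(v)=t$ and $0\le\gamma\le1$, then
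$$\Phi(\gamma v)\ge\gamma t-(1-\gamma)\,\omega(t).\tag{1}$$

*Proof.* For each $u$ the function $\varphi(s)=\Phi(su)$ is convex and $\varphi(0)=0$. Hence $\varphi(2s)-2\varphi(s)$ is non-negative and non-decreasing for $s\ge0$. This and the definitions give everything but (1). For (1) take $u=v$. The secant of $\varphi$ through $s=1$ and $s=2$ has slope at most $t+\omega(t)$, and it lies below $\varphi$ on $[0,1]$.

*C.* Let $h(v)=\lim_{s\downarrow0}\Phi(sv)/s$. Then $\Phi(u)=h(u)+o(|u|)$, the set $\Gamma$ is compact, and $h(v)=\max_{g\in\Gamma}[g,v]$. Consequently strong uniqueness is equivalent to $0\in\operatorname{int}H(\Gamma)$.

*Proof.* The quotients decrease to the continuous function $h$. By Dini's theorem they do so uniformly on the unit sphere. The set $\Gamma$ is closed and consists of subgradients of $\Phi$ at $0$. It is therefore compact, and $[g,v]\le h(v)$ for $g\in\Gamma$.

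Observe that
$$\ell\le\Phi,\quad \ell(y)\ge-1\quad\Longrightarrow\quad|\nabla\ell|\le1+\max_{|w|\le1}\Phi(y+w).\tag{2}$$
For small $s>0$ choose $\ell_s\in\mathcal L$ with $\ell_s(sv)\ge\Phi(sv)-s^2$. By (2) the gradients are bounded, so $\ell_s(0)\to0$. Since $\ell_s(0)\le0$, we have $[\nabla\ell_s,v]\ge h(v)-s$. Any cluster point $g$ of the gradients thus lies in $\Gamma$ and satisfies $[g,v]\ge h(v)$. The last assertion follows because $\Phi\ge h$.

**§ 4. Lemma.** Let $d\ge3$, and let $g_j,v_j\in E_d$ $(1\le j\le N)$ satisfy
$$|g_i|\,|v_j|\le R,\qquad [g_i,v_j]\le1,\qquad [g_j,v_j]\ge\tfrac9{10}$$
for all $i,j$, and $[g_i,v_j]\le0$ for $i<j$. Then $N\le(CR)^{(d-2)/2}$, where $C$ is an absolute constant.

*Proof.* We adapt the device of adding a normal to a point, used by DUDLEY [13] and BRONSHTEIN and IVANOV [14]. After reciprocal scalings we may assume $|v_j|\le1$ and $|g_j|\le R$.

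Fix integers $a,b\ge0$, and consider the class of indices for which both $v'_j=2^av_j$ and $g'_j=2^bg_j/R$ have norms in $(\frac12,1]$. Every index lies in one such class. Put $\beta=2^{a+b}/R$, so that $[g'_i,v'_j]=\beta[g_i,v_j]$. If the class is non-empty, then $\beta\le10/9$. To each of its indices attach the parallelogram
$$P_j=\{\lambda v'_j+\mu g'_j:\ 1\le\lambda,\mu\le1.1\}.$$

For $i<j$, the difference of a point of $P_i$ and a point of $P_j$ is $U+V$, where $U=\mu g'_i-\mu'g'_j$ and $V=\lambda v'_i-\lambda'v'_j$. The hypotheses give
$$[U,V]\ge\beta\,(0.9+0.9-1.21)\ge\beta/2.$$
Hence $|U+V|^2\ge4[U,V]\ge2\beta$. The open neighborhoods of radius $r=\sqrt{\beta/2}$ of the $P_j$ are therefore disjoint. They lie in the ball of radius $3$.

If $\beta\le1/5$, the area of $P_j$ is at least $0.01\,(1/16-1/25)^{1/2}>10^{-3}$. Its neighborhood contains the orthogonal product of $P_j$ with a $(d-2)$-dimensional ball of radius $r$. The unit balls of $E_d$ and $E_{d-2}$ have volumes in the ratio $2\pi/d$. Thus the class has at most $10^3\,3^d(2\pi/d)\,r^{-(d-2)}$ members. If $\beta>1/5$, each neighborhood contains a ball of radius $0.3$, and the class has at most $10^d$ members.

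Since $d\le3(d-2)$ and $\beta\le10/9$, both numbers are at most $(C'/\beta)^{(d-2)/2}$ with $C'$ absolute. Summation over the classes completes the proof, because $\sum_{a,b}2^{-(a+b)(d-2)/2}<12$.

**§ 5. Lemma.** Let $\Gamma\subset E_n$ be any compact set with $0\in\operatorname{int}H(\Gamma)$, and put $h(v)=\max_{g\in\Gamma}[g,v]$. Its *condition number* $\kappa$ is the ratio of the greatest to the least value of $h$ on the unit sphere. Define $\chi(\Gamma)$ as the greatest length of a sequence of pairs $(g_j,v_j)\in\Gamma\times E_n$ such that
$$[g_j,v_j]=h(v_j)=1,\qquad [g_i,v_j]\le0\quad(i<j).\tag{3}$$

(i) $\chi(\Gamma)$ is finite, and $\chi(\Gamma)\le\#\Gamma$.

(ii) If $n\ge3$, then $\chi(\Gamma)\le(C\kappa)^{(n-2)/2}$.

(iii) For $n\ge3$ and each $\kappa\ge4$ there is a set $\Gamma$ of condition number at most $\kappa$ with $\chi(\Gamma)\ge(\kappa/4)^{(n-2)/2}$.

*Proof.* In (3) the $g_j$ are distinct, $[g_i,v_j]\le1$, and $|g_i|\,|v_j|\le\kappa$. Thus § 4 gives (i) and (ii); when $n=2$ one first appends a zero coordinate.

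For (iii) put $\alpha=2/\kappa$ and $r=\sqrt{2\alpha}\le1$. Choose a maximal set of unit vectors $w_j\in E_{n-1}$ at mutual distances at least $r$. A cap of chordal radius $r$ occupies at most the fraction $r^{n-2}$ of the sphere. Hence there are at least $r^{-(n-2)}=(\kappa/4)^{(n-2)/2}$ such vectors, and $[w_i,w_j]\le1-\alpha$ for $i\ne j$. Put
$$g_j=(w_j,\ \alpha-1),\qquad v_j=(w_j,\ 1)/\alpha,$$
and let $\Gamma$ consist of the $g_j$ and the ball of radius $\alpha/\sqrt2$ about $0$. Then (3) holds, and $\alpha/\sqrt2\le h\le\sqrt2$ on the unit sphere.

**§ 6. Algorithm.** At step $m\ge0$ finite families $\Omega^m$ and $\Lambda^m$ are at hand. Let $x^m$ be any minimizer of $\max_{a\in\Omega^m}a(x)$ subject to $b(x)\le0$ for all $b\in\Lambda^m$, and let $p_m$ be the minimum value. Choose $a_m\in\Omega$ and, unless $\Lambda$ is empty, $b_m\in\Lambda$ with
$$a_m(x^m)\ge F(x^m)-\tau_m,\qquad b_m(x^m)\ge G(x^m)-\tau_m.$$
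Adjoin them to obtain $\Omega^{m+1}$ and $\Lambda^{m+1}$. With tolerances $\tau_m=1/m$ this is Algorithm IV of [1]. A run is *exact* if every $\tau_m$ is $0$.

The numbers $p_m$ are non-decreasing and at most $p$. The iterates lie in a compact set determined by $p$, $\Omega^0$ and $\Lambda^0$. Let $t_0>0$ be an upper bound for the numbers $\Phi(x^m)$, and define
$$t_{k+1}=T(t_k),\qquad \nu(\varepsilon)=\min\{k:\ t_k\le\varepsilon\}.$$
This is the scalar recursion mentioned in § 1. The progress of a run will be measured by
$$N(\varepsilon)=\#\{m:\ \Phi(x^m)>\varepsilon\},\qquad \delta_m=\max\Big\{\min_{j\le m}\Phi(x^j),\ \ p-p_m\Big\}.$$

Let $\ell_m\in\mathcal L$ be whichever of $a_m-p$ and $b_m$ is greater at $x^m$. Then
$$\ell_m\le\Phi,\qquad \ell_m(x^m)\ge\Phi(x^m)-\tau_m,\qquad \ell_i(x^j)\le0\quad(i<j).\tag{4}$$
Since $-\ell_m(0)=\ell_m(2x^m)-2\ell_m(x^m)$, it follows that
$$0\le-\ell_m(0)\le\omega(t)+2\tau_m\qquad\text{whenever }\Phi(x^m)\le t.\tag{5}$$
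The upper estimates below are unaffected if further planes of $\Omega$ and $\Lambda$ are adjoined at each step.

**§ 7. Theorem.** There is a constant $C_n$, depending only on $n$, such that the following hold for every problem and every run.

(i) For each $\varepsilon>0$,
$$N(\varepsilon)\le C_n\sum_{0\le k<\nu(\varepsilon)}D(t_k)^{(n-1)/2}+\#\{m:\ \tau_m>\varepsilon/10\}.$$

(ii) If $i<j$, $t>0$ and $x^i,x^j\in S_t$, then $p-p_j\le4tD(t)+3\tau_i$.

*Proof.* Fix $t>0$. Write $D=D(t)$, $\omega=\omega(t)$ and $W=H(S_t\cup-S_t)$. By convexity, $\Phi\le Dt$ on $2W$.

(i) Let $s>0$ satisfy $s\ge T(t)$, and put
$$J=\{m:\ s<\Phi(x^m)\le t,\ \ \tau_m\le s/10\}.$$
We shall show that $\#J\le C_nD^{(n-1)/2}$. The assertion then follows on taking $t=t_k$ and $s=\max\{t_{k+1},\varepsilon\}$ for each $k<\nu(\varepsilon)$.

For $m\in J$ write $x^m=\gamma_my^m$, where $\Phi(y^m)=t$ and $0<\gamma_m\le1$. We claim that
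$$t\gamma_m\le2\Phi(x^m),\qquad \omega\le2Ds.$$
If $\omega\le t/2$, then $\omega\le s$, and (1) gives $t\gamma_m\le\Phi(x^m)+\omega\le2\Phi(x^m)$. If $\omega>t/2$, then $t\le2s$, so that $t\gamma_m\le2s<2\Phi(x^m)$ and $\omega\le Dt\le2Ds$. This proves the claim. By (5) we now have $|\ell_m(0)|\le3Ds$.

Choose coordinates for $W$ as in § 3A; this changes neither $D$ nor $\omega$. Then $|x^m|\le\sqrt n\,\gamma_m$. For $w\in W$ we have $x^m+w\in2W$. Since $\ell_m(x^m)>0$,
$$[\nabla\ell_m,w]=\ell_m(x^m+w)-\ell_m(x^m)\le Dt.$$
Hence $|\nabla\ell_m|\le Dt$. Define in $E_{n+1}$
$$g_m=\Big(\frac{\nabla\ell_m}{t},\ \frac{\ell_m(0)}{s}\Big),\qquad v_m=\frac{(t\,x^m,\ s)}{\Phi(x^m)}.$$
The preceding estimates give $|g_m|\le4D$ and $|v_m|\le3\sqrt n$. Moreover
$$[g_i,v_j]=\ell_i(x^j)/\Phi(x^j).$$
By (4), every finite subset of $J$ satisfies the hypotheses of § 4 with $d=n+1$ and $R=12\sqrt n\,D$. This gives the required bound.

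(ii) Put $a=a_i-p$, so that $a\le\Phi$. Since $F$ is convex and $F(0)=p$,
$$F(x^i)-p\ge p-F(-x^i)\ge-\Phi(-x^i)\ge-Dt/2.$$
Thus $a(x^i)\ge-Dt/2-\tau_i$. The point $z=(3x^i-x^j)/2$ lies in $2W$, so $a(z)\le Dt$. Consequently
$$p_j-p\ge a(x^j)=3a(x^i)-2a(z)\ge-4Dt-3\tau_i.$$

**§ 8. Remark.** We always have $D(t)=O(1/t)$ and $t_{k+1}\le t_k/2$, so the sum in § 7 is $O(\varepsilon^{-(n-1)/2})$. If $\tau_m\to0$, it follows that $\Phi(x^m)\to0$, and every cluster point is a solution. Let $i<j$ tend to infinity along a convergent subsequence. The gradients of the $a_i$ are bounded, as in (2), and so $p_j\ge a_i(x^j)\to p$. This recovers the theorem of [1].

The exponent $(n-1)/2$ in § 7 cannot be lowered, as a form of Nemirovski's example shows. Take $F=0$ and $G(x)=|x|-1$, for which $D(t)=2+1/t$, and start with the constraints $|x_i|\le2$. Let $\varepsilon\le1/2$, and let $w_j$ be unit vectors at mutual distances at least $2\sqrt\varepsilon$. An exact run may visit all the points $(1+2\varepsilon)w_j$, and their number can be of order $\varepsilon^{-(n-1)/2}$.

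**§ 9. Theorem.** Suppose that $D(t)\le D$ for $0<t\le t_0$.

(i) Every exact run satisfies $N(\varepsilon)\le C_nD^{(n-1)/2}\,\nu(\varepsilon)$. For $\varepsilon\le t_0$,
$$\delta_m\le4D\varepsilon\qquad\text{whenever } m\ge N(\varepsilon)+1.\tag{6}$$
In particular $\delta_m=O(q^m)$ for some $q<1$ depending only on $n$ and $D$.

(ii) Some problem with the same residual $\Phi$ has an exact run in $S_{t_0}$ for which
$$N(\varepsilon)\ge\nu(\varepsilon)/r-1\quad\text{for all }\varepsilon>0,\qquad\text{where } r=1+\lceil2\log_2D\rceil.$$

Thus, for each such residual, the worst-case count is that of the scalar recursion, up to constants depending on $n$ and $D$.

*Proof.* (i) The first estimate is § 7(i). If $m\ge N(\varepsilon)+1$, two of the points $x^0,\dots,x^m$ lie in $S_\varepsilon$, and § 7(ii) gives (6). The last assertion follows from $t_k\le2^{-k}t_0$.

(ii) Let the new objective family be $\{0\}$, and let the new constraint family consist of all planes below $\Phi$. The residual is again $\Phi$. As starting constraints take the original starting planes, regarded as members of $\mathcal L$ and lowered by $t_0$. They are satisfied throughout $S_{t_0}$. Since the objective is constant, any point satisfying the current constraints is an admissible iterate.

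Note that $\Phi(2u)\le D\Phi(u)$ on $S_{t_0}$. Put $s_0=t_0/D$ and $s_{k+1}=T(s_k)/D^2$. If $s_k>0$, use § 3B to choose $u^k$ with
$$\Phi(u^k)=s_k,\qquad \Phi(2u^k)=2s_k+\omega(s_k).$$
If $s_k=0$, put $u^k=0$. Let $x^k=2u^k$, and let $\ell_k$ support $\Phi$ at $x^k$. Then $2s_k\le\Phi(x^k)\le Ds_k$.

We must verify that $\ell_k(x^j)\le0$ for $j>k$. This is clear if $T(s_k)=0$, since then $x^j=0$. Otherwise write $s=s_k$, $\omega=\omega(s)$ and $\theta=\omega/(s+\omega)$. We have
$$\ell_k(0)=2\ell_k(u^k)-\ell_k(2u^k)\le-\omega,$$
and $\ell_k\le s$ on $S_s$. Hence $\ell_k\le0$ on $\theta S_s$.

Let $\Phi(v)=s$. If $\theta\le\frac12$, then (1) gives $\Phi(2\theta v)\ge\omega$. If $\theta>\frac12$, then $\Phi(2\theta v)\ge s$. In both cases $\Phi(\theta v)\ge T(s)/D$, so that $\Phi>T(s)/D$ outside $\theta S_s$. But $\Phi(x^j)\le Ds_{k+1}=T(s)/D$. Thus $x^j\in\theta S_s$, as required.

Finally, $T$ is non-decreasing and its $r$-th iterate is at most $T/D^2$. Induction gives $s_k\ge t_{r(k+1)}$. Therefore $\Phi(x^k)>\varepsilon$ whenever $r(k+1)<\nu(\varepsilon)$, which completes the proof.

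**§ 10. Theorem.** If the solution is strongly unique, then $D(t)$ is bounded on $(0,t_0]$, $\omega(t)=o(t)$, and every exact run satisfies
$$N(\varepsilon)=o\big(\log(1/\varepsilon)\big),\qquad \delta_m^{1/m}\to0.$$
If in addition $\Phi$ is semialgebraic near the solution, then $\omega(t)=O(t^\sigma)$ for some $\sigma>1$.

*Proof.* The set $S_t$ lies in the ball of radius $t/\mu$. If $L$ is a Lipschitz constant for $\Phi$ on the ball of radius $2t_0/\mu$, then $D(t)\le2L/\mu$. By § 3C, $\Phi(2u)-2\Phi(u)=o(|u|)$, whence $\omega(t)=o(t)$.

Thus either $t_k$ is eventually $0$ or $t_{k+1}/t_k\to0$. In both cases $\nu(\varepsilon)=o(\log(1/\varepsilon))$, and § 9 gives the same estimate for $N$. For each fixed $A>0$ we then have $N(e^{-Am})+1\le m$ for large $m$. By (6), $\limsup\delta_m^{1/m}\le e^{-A}$.

In the semialgebraic case $\omega$ is semialgebraic for small $t$, by the Tarski–Seidenberg theorem. It therefore either vanishes near $0$ or is asymptotic to $ct^\sigma$ with $c>0$. In the latter case $\omega(t)=o(t)$ forces $\sigma>1$.

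These two estimates for $\omega$ are instances of the semismoothness of convex and of semialgebraic functions; see MIFFLIN [15] and BOLTE, DANIILIDIS and LEWIS [16].

**§ 11. Theorem.** Let $\sigma>1$.

(i) Suppose that the solution is strongly unique and that $\omega(t)=O(t^\sigma)$. Let $\chi=\chi(\Gamma)$, where $\Gamma$ is the set of active gradients. Then every exact run satisfies
$$N(\varepsilon)\le\chi\,\frac{\log\log(1/\varepsilon)}{\log\sigma}+O(1)\qquad(\varepsilon\to0),$$
and $\delta_m\le\exp(-c\,\sigma^{m/\chi})$ for some $c>0$ and all large $m$.

(ii) Let $\Gamma$ be any compact set with $0\in\operatorname{int}H(\Gamma)$, and let $\chi=\chi(\Gamma)=\chi(\Gamma\cup\{0\})$. There is a problem satisfying the hypotheses of (i), with active gradients $\Gamma\cup\{0\}$, and an exact run for which $\Phi(x^m)\ge\exp(-c'\sigma^{m/\chi})$ for some $c'$ and all $m$.

*Proof.* (i) We first show that there is an integer $Q$ such that, for each $t\le1/Q$, at most $\chi$ indices $m$ satisfy
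$$Q\,\omega(t)<\Phi(x^m)\le t.\tag{7}$$
Suppose not. For each $Q$ there are then a number $t\le1/Q$ and indices $m_1<\dots<m_{\chi+1}$ satisfying (7). Put
$$g_j^Q=\nabla\ell_{m_j},\qquad v_j^Q=x^{m_j}/\Phi(x^{m_j}).$$
These vectors are bounded, by (2) and strong uniqueness. Let $Q\to\infty$ along a subsequence on which they converge, to $g_j$ and $v_j$ say. By (5), $g_j\in\Gamma$. By § 3C and strong uniqueness, $h(v_j)=1$. Furthermore
$$[g_i^Q,v_j^Q]=\frac{\ell_{m_i}(x^{m_j})}{\Phi(x^{m_j})}+\frac{-\ell_{m_i}(0)}{\Phi(x^{m_j})}.$$
The first term equals $1$ for $i=j$ and is non-positive for $i<j$. The second lies in $[0,1/Q]$, by (5) and (7). The limits thus form a sequence (3) of length $\chi+1$, a contradiction.

Choose $M\ge1$ with $Q\omega(t)\le Mt^\sigma$ for small $t$. Take $s_0$ small and put $s_{k+1}=Ms_k^\sigma$. Then $s_k$ decreases, and $s_k\le\exp(-c_1\sigma^k)$ for some $c_1>0$. By what was just proved,
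$$N(s_k)\le N(s_0)+\chi k,$$
and $N(s_0)$ is finite by § 7. This gives the estimate for $N$. The estimate for $\delta_m$ follows from § 10 and (6), with $\varepsilon=s_k$ and $k=\lfloor(m-1-N(s_0))/\chi\rfloor$.

(ii) Let $h$ be the support function of $\Gamma$. Put $\varphi(s)=s+s^\sigma$, and let
$$\mathcal N(s)=s-\frac{\varphi(s)}{\varphi'(s)}=\frac{(\sigma-1)s^\sigma}{1+\sigma s^{\sigma-1}}$$
be its Newton map. Take $\Omega=\{0\}$, and let $\Lambda$ consist of the planes
$$\ell_{s,g}(x)=\varphi(s)+\varphi'(s)\big([g,x]-s\big)=\varphi'(s)\big([g,x]-\mathcal N(s)\big)\qquad(0\le s\le1,\ g\in\Gamma).$$
Then $\Phi\ge h$ everywhere, and $\Phi=\varphi\circ h$ where $h\le1$. Hence $0$ is a strongly unique solution and $\omega(t)=O(t^\sigma)$. Since $\ell_{s,g}(0)\to0$ precisely when $s\to0$, the active gradients are as stated.

Start with finitely many planes $\ell_{1,g}$ whose gradients have $0$ in the interior of their hull. Put $s_0=\mathcal N(1)$ and $s_{k+1}=\mathcal N(s_k)$. Let $(g_j,v_j)$, $1\le j\le\chi$, satisfy (3). In round $k=0,1,\dots$ visit the points $s_kv_1,\dots,s_kv_\chi$ in turn, and at $s_kv_j$ adjoin the plane $\ell_{s_k,g_j}$, which is exact there.

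By (3), each point satisfies the earlier constraints of its own round. It satisfies the starting constraints and those of earlier rounds because $[g,s_kv_j]\le s_k$ for all $g\in\Gamma$. We therefore have an exact run. Finally $s_{k+1}\ge\frac{\sigma-1}{\sigma+1}s_k^\sigma$, so that $s_k\ge\exp(-c'\sigma^k)$, and step $m$ belongs to round $\lfloor m/\chi\rfloor$. This completes the proof.

The lower estimates of §§ 8, 9 and 11 use the freedom to choose among the minimizers of a linear program, and a particular rule of choice might do better. The next lower estimate applies to every deterministic rule, and indeed to every deterministic method.

**§ 12. Theorem.** Let $\mathcal C$ be the class of functions $F=\max(f_0,\dots,f_n)$ on $E_n$, with each $f_i$ convex and $C^2$, which have a strongly unique minimizer $x^*$. A *query* at $y$ returns $F(y)$, the least $i$ with $f_i(y)=F(y)$, and $\nabla f_i(y)$. Put $\theta=2^{1/(n+1)}$.

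(i) For $F\in\mathcal C$, let $\Omega$ consist of the tangent planes of the $f_i$. Let $\Lambda$ be empty, or consist of the sides of a box with $x^*$ in its interior. Then every exact run satisfies $\delta_m\le\exp(-c\,\theta^m)$ for some $c>0$ and all large $m$. One query suffices for each step.

(ii) For every deterministic method of choosing query points $y^0,y^1,\dots$ from the preceding answers, there is an $F\in\mathcal C$ such that
$$F(y^m)-\min F\ge\exp(-c'\theta^m)\qquad\text{for all }m,$$
where $c'$ depends only on $n$.

*Proof.* (i) An active gradient is a subgradient at $x^*$ of some $f_i$ with $f_i(x^*)=p$. Thus $\chi\le\#\Gamma\le n+1$. For these $i$, Taylor's formula gives
$$f_i(x^*+2u)-p\le2\big(f_i(x^*+u)-p\big)+O(|u|^2).$$
The other functions play no part near $x^*$. Hence $\omega(t)=O(t^2)$, and § 11 applies with $\sigma=2$.

(ii) We build $F$ while answering the queries, in the manner of NEMIROVSKI and YUDIN [17]. Let $g_0,\dots,g_n$ be the vertices of a regular simplex inscribed in the unit sphere. Call a system
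$$f_i(x)=[g_i,x]+|x|^2+\psi_i(x)\qquad(0\le i\le n)$$
*admissible* if each $\psi_i$ has $C^2$-norm at most $\eta$ on $E_n$.

If $\eta=\eta(n)$ is small enough, every admissible system has the following properties. Each $f_i$ is convex. The map $P=(f_1-f_0,\dots,f_n-f_0)$ is a small Lipschitz perturbation of an invertible linear map. It is therefore a bijection of $E_n$, and $P$ and $P^{-1}$ have a Lipschitz constant $\lambda=\lambda(n)$. The *center* $z=P^{-1}(0)$ satisfies $|z|=O(\eta)$. At $z$ the $f_i$ are equal, and their gradients are within $O(\eta)$ of the $g_i$. Hence $F(x)-F(z)\ge\mu|x-z|$ with $\mu=\mu(n)>0$, and $F\in\mathcal C$.

Suppose that two admissible systems differ in one function only, and that the difference at the center $z$ of the first has magnitude $b$. The map $P$ of the second system then has norm between $b$ and $\sqrt n\,b$ at $z$. Its center $z'$ therefore satisfies
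$$b/\lambda\le|z'-z|\le\lambda\sqrt n\,b.\tag{8}$$

Fix a smooth function $\beta\ge0$ with $\beta(0)=1$ and compact support in the open unit ball. Define
$$\rho_m=\exp(m+B-A\theta^m)\qquad(m\ge-n-1).$$
Then $\rho_m/\rho_{m-n-1}^2=e^{2n+2-m-B}$. Choose $B>0$ so large that
$$4\lambda\|\beta\|_{C^2}\sum_{m\ge0}\rho_m/\rho_{m-n-1}^2\le\eta.\tag{9}$$
Then choose $A$ so large that the $\rho_m$ are decreasing, are at most $1$, and satisfy
$$4\lambda^2\sqrt n\sum_{k>m}\rho_k\le\rho_m.\tag{10}$$

Begin with all $\psi_i=0$. When $y^m$ is presented, let $z$ be the current center, and assume inductively that $|z-y^j|\ge\rho_j$ for all $j<m$. Some index $i$ was returned by none of the last $n$ queries. Every query which did return $i$ was therefore made at distance at least $\rho_{m-n-1}$ from $z$. Consider subtracting from $f_i$ the function
$$4\lambda\rho_m\,\beta\big((x-z)/\rho_{m-n-1}\big).$$
This changes no earlier answer. Indeed, near the points where $i$ was returned $f_i$ is unaltered, and at the other points it is only lowered. By (9) the system remains admissible, and by (8) its center moves by at least $4\rho_m$.

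Thus, by either making or omitting the subtraction, we can place the center at distance at least $2\rho_m$ from $y^m$. Do so, and answer the query from the resulting system. By (8) and (10), all later centers remain at distance at least $\rho_m$ from $y^m$. This maintains the inductive assumption.

By (9) the systems converge in $C^2$ to an admissible system. It gives the same answers, since at each query point the reported function keeps its value and gradient while the others never increase. Its center $x^*$ is the limit of the centers. Therefore
$$F(y^m)-F(x^*)\ge\mu\rho_m\ge\mu\exp(-A\theta^m)$$
for every $m$, which proves (ii).

**§ 13. Theorem.** Suppose that $0$ is the only solution, and that near $0$ the residual has one of the following forms.

(i) $\Phi=\max(\varphi_1,\dots,\varphi_r)$, where the $\varphi_i$ are convex and real-analytic, $\varphi_i(0)=0$, and $\sum\lambda_i\nabla\varphi_i(0)=0$ for some strictly positive $\lambda_i$.

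(ii) $\Phi(u)$ is the largest eigenvalue of $M+A(u)$, where the matrices are symmetric and $A$ is linear. Moreover some positive semidefinite $Z$, whose range is the kernel of $M$, satisfies $\operatorname{tr}(ZA(u))=0$ for all $u$.

Then $D(t)$ is bounded on $(0,t_0]$, and every exact run satisfies $\delta_m=O(q^m)$ for some $q<1$.

*Proof.* The sets $S_t$ shrink to $0$. By § 9 it therefore suffices to show that $\Phi(\pm2u)=O(\Phi(u))$ as $u\to0$. Write $f\asymp g$ when each of $f,g$ is at most a constant multiple of the other near $0$.

(i) Assume $\sum\lambda_i=1$. Write $\varphi_i(u)=[a_i,u]+\psi_i(u)$, where $a_i=\nabla\varphi_i(0)$ and $\psi_i\ge0$. Then
$$\Phi\ge\sum\lambda_i\psi_i,\qquad \Phi(u)\ge\max_i[a_i,u]\ge c\sum|[a_i,u]|$$
for some $c>0$, because $\sum\lambda_ia_i=0$ with positive weights. Hence
$$\Phi(u)\asymp\sum|[a_i,u]|+\psi(u),\qquad\text{where}\quad \psi(u)=\sum\big(\psi_i(u)+[a_i,u]^2\big).$$
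The function $\psi$ is convex and analytic, and $0$ is an isolated zero of it. We treat it by the usual argument for convex functions of finite type; compare [18].

For $|v|=1$ write $\psi(sv)=\sum_kc_k(v)s^k$. By compactness of the sphere there are an integer $d$ and a number $c'>0$ such that
$$P_v(s):=\sum_{k\le d}|c_k(v)|s^k\ge c's^d\qquad(|v|=1,\ 0\le s\le1).$$
The Taylor remainder is $O(s^{d+1})$, uniformly in $v$. By convexity, $\psi(sv)=\max_{0\le\xi\le1}\psi(\xi sv)$. Since all norms on the polynomials in $\xi$ of degree at most $d$ are equivalent, $\psi(sv)\asymp P_v(s)$ uniformly in $v$. Finally $P_{\pm v}(2s)\le2^dP_v(s)$, which gives the assertion.

(ii) The largest eigenvalue of $M$ is $0$. In a suitable orthonormal basis,
$$M=\begin{pmatrix}0&0\\0&-P\end{pmatrix},\qquad A(u)=\begin{pmatrix}X&Y\\Y^T&U\end{pmatrix},\qquad Z=\begin{pmatrix}Z_0&0\\0&0\end{pmatrix},$$
with $P$ and $Z_0$ positive definite; the second block may be absent. Put $\lambda=\Phi(u)$ and $S=Y(\lambda I+P-U)^{-1}Y^T$. For small $u$ the matrix $S$ is positive semidefinite and $\|S\|\asymp\|Y\|^2$.

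The Schur complement $\lambda I-X-S$ is positive semidefinite and singular. Hence $\lambda\le\|X\|+\|S\|$. On the other hand, $\operatorname{tr}(Z_0X)=0$ gives
$$\operatorname{tr}\big(Z_0(\lambda I-X-S)\big)+\operatorname{tr}(Z_0S)=\lambda\operatorname{tr}Z_0.$$
Both $\lambda I-X-S$ and $S$ thus have norm $O(\lambda)$, and so has $X$. It follows that $\Phi(u)\asymp\|X\|+\|Y\|^2$. As $X$ and $Y$ are linear in $u$, the proof is complete.

**§ 14. Examples.** *A.* Let $f,\varphi_1,\dots,\varphi_n$ be continuous real functions on a compact metric space with at least $n$ points, and let the $\varphi_i$ satisfy the Haar condition. Let $\Lambda$ be empty, and let $\Omega$ consist of the planes $\pm\big(\sum x_i\varphi_i(\xi)-f(\xi)\big)$. Start with both signs at $n$ distinct points. Adjoining at each step a point of greatest deviation is the first algorithm of Remez. By the theorem of NEWMAN and SHAPIRO [19], the best uniform approximation from a Haar space is strongly unique. By § 10, the least deviation found so far and the discrete lower bounds therefore converge superlinearly, for every continuous $f$.

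*B.* For a convex program with finitely many analytic constraints and an analytic objective, § 13(i) asks that the solution be unique and that every active constraint have a positive multiplier. No second-order condition is required. With $r=1$ it covers every convex analytic function with a unique unconstrained minimizer, however degenerate its Hessian.

For the problem of minimizing $[c,x]$ subject to a linear matrix inequality $B(x)\preceq0$, let $\Lambda$ consist of the planes $w^TB(x)w$ with $|w|=1$. If the solution is unique and $Z'$ is a strictly complementary dual solution, then § 13(ii) holds with $M+A(u)=\operatorname{diag}([c,u],B(u))$ and $Z=\operatorname{diag}(1,Z')$.

*C.* Let $\Phi$ be semialgebraic with $D$ bounded. The solution is then unique, since the zero set of $\Phi$ is bounded and invariant under $u\mapsto2u$. If it is not strongly unique, then $\Phi(sv)\sim cs^\alpha$ along some ray, with $c>0$ and $\alpha>1$. Hence $\omega(t)\ge c't$ for small $t$, and § 9(ii) produces a run with $N(\varepsilon)\ge c''\log(1/\varepsilon)$ for small $\varepsilon$. Among such residuals, strong uniqueness is therefore necessary and sufficient for the estimate $N(\varepsilon)=o(\log(1/\varepsilon))$ to hold in all exact runs of all problems with that residual.
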